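\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof }}{\hfill$\Box$\par\medskip}
\newcommand{\val}{{\rm val}}
\newcommand{\cnt}{{\rm cnt}}
\newcommand{\mem}{{\rm mem}}
\newcommand{\out}{{\rm out}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Counters versus general memory in finite-horizon\\ Markov decision processes and simple stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Markov decision process (MDP) or simple stochastic game (SSG) with a finite horizon, a player tries to reach a target before a deadline. Chatterjee and Ibsen-Jensen proved that, with $n$ states and fair coins, $\eps$-optimal counter-based strategies need $\Theta(n+\log\log\eps^{-1})$ bits of memory in the worst case. We determine the worst-case memory of arbitrary deterministic strategies. For all sufficiently large $n$ and sufficiently small $\eps$ it is
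\[
\Theta\big(\min\{\log n+\log\eps^{-1},\ n+\log\log\eps^{-1}\}\big)
\]
bits, in both MDPs and SSGs. For fixed $\eps$ this is exponentially less than counters need. For SSGs the bound is $2\log\eps^{-1}\pm O(\log n)$ when $\eps\ge 2^{-n/48}$. For both models it is $n+\log\log\eps^{-1}\pm O(1)$ when $\eps\le 2^{-10n}$. We also show that counter-based strategies need $n+\log\log\eps^{-1}\pm O(1)$ bits for all large $n$ and small $\eps$.
\end{abstract}

\section{Introduction}

\smallskip\noindent{\bf Markov decision processes and simple stochastic games.}
A \emph{simple stochastic game (SSG)}~\cite{Condon} is played by moving a pebble on a graph. At each state the next arc is picked by a maximizing player, by a minimizing player, or by a fair coin. A \emph{Markov decision process (MDP)} is the special case without the minimizer.

\smallskip\noindent{\bf Finite-horizon objective.}
Given a horizon $T$, the payoff is the probability that the pebble reaches a target within $T$ moves. Backward induction yields optimal strategies that count the moves~\cite{Puterman}. Finding an optimal first move is EXPTIME-complete for MDPs when $T$ is written in binary~\cite{BKNPS}.

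Chatterjee and Ibsen-Jensen~\cite{CIJ} asked how much memory is needed to play within $\eps$ of the value. They studied \emph{counter-based} strategies, whose memory update ignores the state. With $n$ states they obtained an upper bound of $n+\log\log\eps^{-1}+1$ bits and a lower bound of $\Omega(n+\log\log\eps^{-1})$ bits. The lower bound comes from two examples, which need about $\log\log\eps^{-1}$ and $n/2$ bits. Only the first applies to general \emph{memory-based} strategies, whose update may read the state. For those strategies the dependence on $n$ was left undetermined, and we know of no later improvement.

\smallskip\noindent{\bf Our contribution.}
Let $\cnt(n,\eps)$ and $\mem(n,\eps)$ be the worst-case numbers of memory states needed by $\eps$-optimal counter-based and memory-based strategies. The worst case is over all SSGs with at most $n$ states and all horizons. As in~\cite{CIJ}, strategies are deterministic and may depend on the game, the horizon and $\eps$. For all sufficiently large $n$ and sufficiently small $\eps$ we prove the following.
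\begin{enumerate}
\item $\mem(n,\eps)=O(n^8\eps^{-2})$ (Theorem~\ref{thm:upper}). Thus $2\log\eps^{-1}+O(\log n)$ bits suffice for both players, whatever the horizon.
\item $\log\mem(n,\eps)=\Theta(\min\{\log n+\log\eps^{-1},\ n+\log\log\eps^{-1}\})$, and the lower bound holds for MDPs (Theorem~\ref{thm:main}).
\item If $\eps\ge2^{-n/48}$, then $\mem(n,\eps)=\Omega(\eps^{-2}/\log^5\eps^{-1})$, so the exponent $2$ is optimal for SSGs. If $\eps\le2^{-10n}$, then $\mem(n,\eps)=\Theta(2^n\log\eps^{-1})$, already for MDPs (Theorem~\ref{thm:main}).
\item $\cnt(n,\eps)=\Theta(2^n\log\eps^{-1})$, already for MDPs (Theorems~\ref{thm:cntupper} and~\ref{thm:cntlower}). This replaces the constant-factor gap in~\cite{CIJ} by an additive constant number of bits.
\end{enumerate}
In particular, for fixed small $\eps$ a counter needs $n\pm O(1)$ bits, while a general deterministic strategy needs $\Theta(\log n)$ bits. The saving comes from using the coin tosses of the game itself as an approximate clock.

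\smallskip\noindent{\bf Related work and techniques.}
Probabilistic counting goes back to Morris~\cite{Morris}. Strategies that update their memory at random are used to save space in mean-payoff games~\cite{HIJK,HIJN}. Replacing a deadline by a sum of memoryless phases is a standard device; see Carr~\cite{Carr}. Our strategies have no random bits of their own. Their clock is therefore correlated with the play, and the opponent can influence when coins are tossed. Section~\ref{sec:upper} deals with these two difficulties.

Lemma~\ref{lem:lip} extends to games a bound of Norris, Peres and Zhai~\cite{NPZ} for Markov chains. Lemma~\ref{lem:time} is a discrete relative of the inequalities of Aldous and Shepp~\cite{AS} and O'Cinneide~\cite{OC}, and its proof uses loop erasure as in~\cite{NPZ}. The slow chain that we call a ladder appears in~\cite{IJM,CIJ}. Our last game computes a sawtooth by repeated folding, as is done for neural networks~\cite{Telgarsky}, and it avoids subtraction by an offset, as in~\cite{BKNPS}. The $\Omega(\log n)$ term in our lower bound is a reduction from a theorem of Braverman, Garg and Woodruff~\cite{BGW}.

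\smallskip\noindent{\bf Organization of the paper.}
Section~\ref{sec:def} fixes the model. Section~\ref{sec:counter} treats counter-based strategies. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds for memory-based strategies.

\section{Definitions}\label{sec:def}

We write $\log$ for the binary logarithm. Throughout, $0<\eps\le\frac12$ and $\ell=\log\eps^{-1}$.

\smallskip\noindent{\em SSGs, MDPs and plays.}
An SSG $G$ has a terminal state $\bot$, a set $S$ of at most $n$ other states, and a start state $s_0\in S$. Every state in $S$ has two outgoing arcs and is a \emph{max}, \emph{min} or \emph{coin} state. The arc is chosen by Player~1, by Player~2, or uniformly at random, respectively. An MDP has no min states. A play $s_0,s_1,\dots$ ends if it reaches $\bot$. In the finite-horizon game $G^T$, Player~1 maximizes and Player~2 minimizes the probability of reaching $\bot$ in at most $T$ moves. (In~\cite{CIJ} the limit is $T+1$, which does not affect bounds over all horizons.) In our examples $\top$ is a coin state with two self-loops, and a state with a single listed successor is a coin state with two arcs to it.

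\smallskip\noindent{\em Strategies and memory.}
A strategy selects an arc as a function of the history. A \emph{memory-based} strategy has a finite set of memory states, an initial memory $m_{-1}$, an update function $\sigma_u$ and an action function $\sigma_a$. On seeing $s_j$ it sets $m_j=\sigma_u(m_{j-1},s_j)$. If $s_j$ belongs to the player, it then takes the arc $\sigma_a(m_j,s_j)$. It is \emph{counter-based} if $\sigma_u$ ignores its second argument, and \emph{memoryless} if there is one memory state. Its size in bits is the logarithm of the number of memory states.

\smallskip\noindent{\em Values.}
Let $v_t(s)$ be the value from $s$ with $t$ moves left. Then $v_t(\bot)=1$ for $t\ge0$ and $v_0(s)=0$ for $s\in S$. For $s\in S$, the number $v_{t+1}(s)$ is the maximum, minimum or average of $v_t$ over the two successors, according to the type of $s$. This recursion is monotone and does not expand distances in the sup norm. In particular $v_t$ is nondecreasing in $t$. Following the recursion gives optimal counter-based strategies in $G^T$ with $\max\{T,1\}$ memory states.

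Let $\val(s)\ge v_t(s)$ be the value without a deadline. It satisfies the same max, min and average equations. We use the classical theorem that in every finite SSG without a deadline both players have memoryless strategies that are optimal from all states~\cite{LL,Condon}.

\smallskip\noindent{\em $\eps$-optimal strategies.}
A strategy is \emph{$\eps$-optimal} in $G^T$ if against every opposing strategy it secures a payoff of at least $v_T(s_0)-\eps$ (for Player~1), or at most $v_T(s_0)+\eps$ (for Player~2). Let $\mem(n,\eps)$ be the least $m$ such that, in every $G^T$ with $|S|\le n$, both players have $\eps$-optimal memory-based strategies with at most $m$ memory states. Define $\cnt(n,\eps)\ge\mem(n,\eps)$ likewise for counter-based strategies.

\smallskip\noindent{\em Regret.}
If Player~1 moves from $s$ to $s'$ with $u\ge1$ moves left, the \emph{regret} of this move is $v_u(s)-v_{u-1}(s')\ge0$. Suppose that Player~2 follows the recursion. Then $v_{T-j}(s_j)$ changes in conditional expectation only through regrets, so the payoff is $v_T(s_0)$ minus the expected total regret. Hence an $\eps$-optimal strategy of Player~1 has expected total regret at most $\eps$. All our lower bounds use this observation.

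\section{Bounds on $\eps$-optimal counter-based strategies}\label{sec:counter}

Up to the constant, the upper bound is due to~\cite{CIJ}, who derive it from~\cite{IJM}. We include a short proof because we need its first assertion later.

\begin{theorem}\label{thm:cntupper}{\em (Upper bound)}
If $T\ge2^{n+2}\lceil\ell\rceil$, both players have memoryless $\eps$-optimal strategies in $G^T$. Consequently $\cnt(n,\eps)\le2^{n+3}\ell$.
\end{theorem}
\begin{proof}
Fix a memoryless strategy of Player~1 that is optimal from all states of $G$. Give rank $0$ to $\bot$ and to the states with $\val=0$. Every nonempty set $U$ of remaining states contains a state from which the next move leaves $U$ with probability at least $\frac12$, whatever Player~2 does. Otherwise Player~2 could keep the pebble in $U$ forever, although the values in $U$ are positive. So the remaining states can be given distinct ranks in $\{1,\dots,n\}$ such that each move from them lowers the rank with probability at least $\frac12$.

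Put $\phi(i)=2^{n+1}-2^{n+1-i}$. Since $\frac12\phi(i-1)+\frac12\phi(n)=\phi(i)-1$, the expected time to reach rank $0$ is at most $2^{n+1}$ from every state. By Markov's inequality, applied $\lceil\ell\rceil$ times in succession, rank $0$ is reached within $T$ moves with probability at least $1-\eps$. As $\val(s_j)$ is a submartingale, $\bot$ is reached within $T$ moves with probability at least $\val(s_0)-\eps$.

So this strategy is $\eps$-optimal and $\val(s_0)\le v_T(s_0)+\eps$. The latter inequality makes an optimal memoryless strategy of Player~2 in $G$ $\eps$-optimal in $G^T$. For smaller $T$, count the moves exactly.
\end{proof}

The matching lower bound uses one slow chain for two purposes: it delays a decision, and it is also one of the options at that decision.

\smallskip\noindent{\em Ladders.}
A \emph{ladder of height $r$} has coin states $1,\dots,r$ and is entered at its \emph{top} $r$. From state $i$, tails leads to $r$ and heads leads to $i-1$, where $0$ denotes an exit state. The exit time $\lambda$ is the waiting time for $r$ consecutive heads. Put $R=2^r$ and $\pi_t=\Pr[\lambda=t]$. Then $\E\lambda=2R-2$, and the expected exit time from any ladder state is at most $2R$. For integers $j\ge0$ and $t\ge r$ we have
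\begin{equation}\label{eq:ladder}
\Pr[\lambda>4Rj]\le2^{-j}\qquad\text{and}\qquad \frac{4^{-t/R}}{2R}\le\pi_t\le\frac1R .
\end{equation}
The first bound is repeated use of Markov's inequality. For the second, note that $\pi_r=1/R$ and $\pi_t=\Pr[\lambda>t-r-1]/(2R)$ for $t>r$. Harris's correlation inequality gives $\Pr[\lambda>u]\ge(1-1/R)^u\ge4^{-u/R}$.

\smallskip\noindent{\em The MDP $H_r$.}
Let $r\ge6$. The MDP $H_r$ has $r+4$ states.
\begin{itemize}
\item The play starts at the top of a ladder of height $r$ with exit $\out$.
\item The coin state $\out$ has successors $\bot$ and $x$.
\item The max state $x$ has successors $r$ (\emph{retry}) and $h$ (\emph{quit}).
\item The coin state $h$ has successors $\bot$ and $\top$.
\end{itemize}
Let $w_u=v_u(r)=\sum_{t<u}\pi_t\,v_{u-t}(\out)$. We have $v_1(\out)=\frac12$ and $v_3(\out)\ge\frac34$. With $\kappa=2^{-28}/R$, the bounds~\eqref{eq:ladder} give
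\begin{equation}\label{eq:w}
w_u\le\frac uR,\qquad w_u\ge\frac34\cdot\frac78>\frac58\ \ (u\ge13R),\qquad w_{u+1}-w_u\ge\frac{\pi_u}2\ge\kappa\ \ (r\le u\le13R).
\end{equation}

Let $q\ge64$ be an integer, and put $Q=qR$ and $T=Q+2$. Fix an $\eps$-optimal strategy in $H_r^T$, and let $\lambda$ be the time of the first exit. Let $a_t$ be the probability that $\lambda=t$ and the strategy would retry if the next state were $x$. Define $b_t$ in the same way for quitting. Then
\[
a_t+b_t=\pi_t\ge 4^{-q}/(2R)\qquad(r\le t\le Q).
\]
After this decision $Q-t$ moves remain. Counting only its regret, we get
\begin{equation}\label{eq:regret}
\eps\ \ge\ \frac12\sum_{t<Q}\Big(a_t\,\big(\tfrac12-w_{Q-t}\big)^++b_t\,\big(w_{Q-t}-\tfrac12\big)^+\Big).
\end{equation}

\begin{lemma}\label{lem:cnt}
If the strategy is counter-based and has $m\le Q/4$ memory states, then $\eps\ge2^{-2q-7}$.
\end{lemma}
\begin{proof}
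The decision depends only on $t$, and for $t\ge m$ it is periodic with some period $p\le m$. Choose a multiple $P$ of $p$ in $[Q/4,Q/2]$. For $1\le u\le R/4$, consider the times $t=Q-u$ and $t'=t-P\ge Q/4$. These $R/2$ times are distinct, and the decisions at $t$ and $t'$ agree.

By~\eqref{eq:w}, retrying at $t$ has regret at least $\frac14$. Quitting at $t'$ has regret at least $\frac18$, since $Q-t'\ge16R$. So~\eqref{eq:regret} gives $\eps\ge\frac12\cdot\frac R4\cdot\frac18\cdot\frac{4^{-q}}{2R}=2^{-2q-7}$.
\end{proof}

\begin{theorem}\label{thm:cntlower}{\em (Lower bound)}
For $n\ge10$ and $\eps\le2^{-448}$ there is a finite-horizon MDP with $n$ states in which every $\eps$-optimal counter-based strategy has at least $2^{n-9}\ell$ memory states.
\end{theorem}
\begin{proof}
Take $r=n-4$ and $q=\lfloor\ell/7\rfloor\ge\max\{64,\ell/8\}$. Since $2q+7<\ell$, Lemma~\ref{lem:cnt} gives $m>Q/4\ge2^{n-9}\ell$.
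\end{proof}

\section{An upper bound on $\eps$-optimal memory-based strategies}\label{sec:upper}

We first show that a small relative change of the horizon hardly changes the value. We then build a small deterministic automaton that measures time approximately by watching the play. Racing against this automaton is an SSG without a deadline, so no further memory is needed to play it.

\begin{lemma}\label{lem:lip}
For $1\le t\le t'$ and all $s$ we have $0\le v_{t'}(s)-v_t(s)\le n(t'-t)/t$.
\end{lemma}
\begin{proof}
Let $D_j=\|v_{j+1}-v_j\|_\infty$. The recursion is nonexpansive, so $D_j$ is nonincreasing. All increments are nonnegative, so
\[
(j+1)D_j\le\sum_{i\le j}D_i\le\sum_{s\in S}\sum_{i\le j}\big(v_{i+1}(s)-v_i(s)\big)\le n .
\]
Sum the bound $D_j\le n/t$ over $t\le j<t'$.
\end{proof}

\smallskip\noindent{\em Tosses and rounds.}
A \emph{toss} is a move from a coin state whose two successors are different. Label its arcs heads and tails. The outcome of a toss can be read from the sequence of states. Cutting the play after every toss divides it into \emph{rounds}. The first $n$ moves of a round are \emph{counted}, and any further moves are \emph{late}. Our clock will ignore late moves. The next lemma shows that this is harmless for both players.

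\begin{lemma}\label{lem:late}
Let $t\ge0$.
\begin{enumerate}
\item[(a)] Player~1 can ensure that, with probability at least $v_t(s_0)$, the state $\bot$ is reached in at most $t$ moves, none of them late.
\item[(b)] Player~2 can ensure that the probability of reaching $\bot$ with at most $t$ counted moves is at most $v_t(s_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Player~1 keeps a budget $b$, initially $t$. At each state $s\in S$ he first lowers $b$ to the least $b'\ge0$ with $v_{b'}(s)=v_b(s)$. If now $b=0$, he gives up. Otherwise a move is made and $b$ drops by one. At his own states he picks a successor maximizing $v_{b-1}$. Until he gives up or reaches $\bot$, the quantity $v_b(s)$ is a submartingale, and only a toss can decrease it. This process stops within $t$ moves, with value $1$ at $\bot$ and value $0$ otherwise. So it stops at $\bot$ with probability at least $v_t(s_0)$.

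Suppose that, before the process stops, two moves of one round start at the same state $s$, with lowered budgets $b>b'$. No toss occurs between the two visits, so $v_{b'}(s)\ge v_b(s)$. This contradicts the minimality of $b$. Hence the moves of a round start at distinct states, and none is late.

(b) Put $v_j\equiv0$ for $j<0$, also at $\bot$. The recursion then holds on $S$ for all integers $j$. Player~2 keeps a budget $b$, initially $t$, which changes only at the end of a round. He also keeps the path $z_0,\dots,z_i$ obtained from the current round by erasing each cycle as soon as it closes. If he owns $z_i$, he picks a successor minimizing $v_{b-i-1}$. Each arc $z_gz_{g+1}$ of this path was taken, by a move other than a toss, at a moment when the path was $z_0,\dots,z_g$. Therefore $v_{b-i}(z_i)\le v_b(z_0)$.

If the round ends with a move from $z_i$ to $s'$, the new budget is $b'=b-i-1$. The conditional expectation of $v_{b'}(s')$ is then at most $v_{b-i}(z_i)\le v_b(z_0)$. Thus the values $v_b(s)$ at the ends of rounds form a nonnegative supermartingale, where we use the value $0$ if a round never ends.

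The number $i+1$ is at most $n$ and at most the length of the round. So it is at most the number of counted moves in the round. If $\bot$ is reached with at most $t$ counted moves, the final budget is therefore nonnegative and the final value is $1$. This has probability at most $v_t(s_0)$.
\end{proof}

\smallskip\noindent{\em The clock.}
For $T\ge2$ put
\[
J=\lceil\log T\rceil,\qquad B=nJ+1,\qquad \delta=\frac{\eps}{16n},\qquad k_0=\lceil4\delta^{-2}\ln(8/\eps)\rceil .
\]
Divide the play into consecutive \emph{blocks}, where block $i$ ends with counted move number $iB$. A complete block meets at least $J+1$ rounds, so it contains at least $J$ tosses. The clock has two parameters, $0\le j\le J$ and $k\ge1$. A block \emph{succeeds} if its first $j$ tosses are heads. The clock \emph{rings} at the end of the $k$th successful block.

A deterministic automaton reading the states can run this clock. It stores:
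\begin{itemize}
\item the current state, and the length of the current round capped at $n$;
\item the number of counted moves in the current block;
\item the number of heads seen so far among the first $j$ tosses of the block, or a failure flag;
\item the number of successful blocks.
\end{itemize}
With an initial and a stopped state, it has at most $n(n+1)B(J+2)k+2$ states.

\begin{lemma}\label{lem:clock}
Let $T\ge2Bk_0$ and $T/2\le\theta\le2T$. There are $j\le J$ and $k\le2k_0$ with the following property. Under every pair of strategies, the play can be coupled with an integer random variable $Z$ such that the clock rings exactly at counted move number $Z$, if that move occurs, and
\[
\Pr\big[(1-\delta)\theta\le Z\le(1+3\delta)\theta\big]\ge1-\eps/4 .
\]
\end{lemma}
\begin{proof}
Let $j\ge0$ be largest with $Bk_02^j\le\theta$, and let $k=\lceil\theta/(B2^j)\rceil$. Then $2^j\le T$, so $j\le J$. Also $k_0\le k\le2k_0$ and $\theta\le Bk2^j\le(1+1/k_0)\theta\le(1+\delta)\theta$.

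Sample an infinite array $(\xi_{i,g})_{i,g\ge1}$ of independent fair bits, and use $\xi_{i,g}$ for toss number $g$ of block $i$. Every toss uses a fresh entry, so the play has the correct distribution. Let $K$ be the index of the $k$th row whose first $j$ entries are heads, and put $Z=BK$. Complete blocks contain at least $j$ tosses, so the clock rings as stated.

Whatever the strategies, $K$ is a sum of $k$ independent geometric variables with mean $2^j$. The Chernoff bound for such sums~\cite{Janson} gives
\[
\Pr\big[|K-k2^j|>\delta k2^j\big]\le2e^{-\delta^2k/4}\le\eps/4 .
\]
The claim follows from $(1+\delta)^2\le1+3\delta$.
\end{proof}

The variable $Z$ need not be independent of the play. We will use it only in union bounds.

\begin{theorem}\label{thm:upper}{\em (Upper bound)}
For all $n\ge1$ and $0<\eps\le\frac12$ we have $\mem(n,\eps)=O(n^8\eps^{-2})$.
\end{theorem}
\begin{proof}
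If $\eps<2^{-n}$, Theorem~\ref{thm:cntupper} gives $\mem(n,\eps)\le2^{n+3}\ell\le8\eps^{-2}$. So let $\ell\le n$. By the same theorem we may assume $2\le T<2^{n+2}n$. Then $J=O(n)$, $B=O(n^2)$ and $k_0=O(n^3\eps^{-2})$. If $T<2Bk_0$, an exact counter is small enough. Otherwise Lemma~\ref{lem:clock} applies and its clock has $O(n^8\eps^{-2})$ states. We show that the clock alone is enough memory.

\emph{Player~1.} Take $\theta=T/(1+3\delta)$ and $t_1=\lceil(1-4\delta)T\rceil\ge T/2$. With probability at least $1-\eps/4$ we have $t_1\le Z\le T$. Let $G_1$ be the product of $G$ with the clock, modified as follows. A late move leads to a trap. Any other move to $\bot$ leads to the terminal state. Any remaining move at which the clock rings leads to the trap.

This is a finite SSG whose states, apart from the trap and the terminal state, are clock states. Player~1 wins it exactly on the event $W_1$ that $\bot$ is reached in at most $Z$ moves, none of them late. By Lemma~\ref{lem:late}(a), the value of $G_1$ is at least $v_{t_1}(s_0)-\eps/4$.

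An optimal memoryless strategy in $G_1$ is a strategy in $G$ whose memory is the clock; it plays arbitrarily once the trap is entered. Against every opponent it reaches $\bot$ within $T$ moves with probability at least
\[
\Pr[W_1]-\Pr[Z>T]\ \ge\ v_{t_1}(s_0)-\eps/2\ \ge\ v_T(s_0)-8n\delta-\eps/2\ =\ v_T(s_0)-\eps .
\]
The second inequality is Lemma~\ref{lem:lip}.

\emph{Player~2.} Take $\theta=T/(1-\delta)$ and $t_2=\lfloor(1+8\delta)T\rfloor$. With probability at least $1-\eps/4$ we have $T\le Z\le t_2$. Define $G_2$ like $G_1$, but without the rule that sends late moves to the trap. Player~1 wins $G_2$ exactly on the event $W_2$ that $\bot$ is reached by a move preceded by fewer than $Z$ counted moves. On $W_2$ at most $Z$ moves are counted in total. So by Lemma~\ref{lem:late}(b), the value of $G_2$ is at most $v_{t_2}(s_0)+\eps/4$.

Let Player~2 use an optimal memoryless strategy of $G_2$. If $\bot$ is reached within $T$ moves and $Z\ge T$, then $W_2$ occurs. By Lemma~\ref{lem:lip}, the payoff in $G^T$ is therefore at most
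\[
\Pr[W_2]+\Pr[Z<T]\ \le\ v_{t_2}(s_0)+\eps/2\ \le\ v_T(s_0)+8n\delta+\eps/2\ =\ v_T(s_0)+\eps .
\]
\end{proof}

\section{Lower bounds on $\eps$-optimal memory-based strategies}\label{sec:lower}

We use three families. The first two are MDPs, and together they determine the number of bits up to a constant factor. The third is a game that forces the exponent $2$.

\smallskip\noindent{\em MDPs for the lower bound of $\min\{\ell,\,n+\log\ell\}$.}
We return to $H_r^T$, with $r\ge6$, $q\ge64$, $Q=qR$ and $T=Q+2$. The idea is that a strategy with little memory that quits at the right time must sometimes quit too early.

\begin{lemma}\label{lem:pump}
If an $\eps$-optimal memory-based strategy in $H_r^T$ has $m\le Q/8$ memory states, then $\eps\ge2^{-3q-5r}$.
\end{lemma}
\begin{proof}
Put $\beta_t=\sum_{i\le t}b_i$. We first show that
\begin{equation}\label{eq:pump}
b_t\le t\,\beta_{t-1}+e^{-t/8}\qquad\text{for }t\ge4m .
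\end{equation}
Until the first exit, the pairs $X_i=(s_i,m_i)$ form a Markov chain. By Hoeffding's inequality, the probability that fewer than $m\le t/4$ of $t$ fair tosses are tails is at most $e^{-t/8}$. If $\lambda=t$ and at least $m$ tosses are tails, the top is visited at least $m+1$ times. Then $X_i=X_{i+d}$ for some $i\ge0$ and $d\ge1$ with $i+d<t$.

Let $f_j(z)$ be the probability that the chain started at $z$ exits after exactly $j$ moves, with a memory that leads to quitting. For fixed $i$ and $d$, the contribution to $b_t$ is
\[
\sum_z\Pr[X_i=z]\,\Pr[X_{i+d}=z\mid X_i=z]\,f_{t-i-d}(z)\le\sum_z\Pr[X_i=z]\,f_{t-i-d}(z)=b_{t-d}.
\]
Summing over $i$ and $d$ proves~\eqref{eq:pump}. It follows that $\beta_t\le Q\beta_{t-1}+e^{-Q/16}$ for $Q/2\le t<Q$.

Let $u^*$ be least with $w_{u^*}\ge\frac12$. By~\eqref{eq:w} we have $R/2\le u^*\le13R$, as well as $w_{u^*-2}\le\frac12-\kappa$ and $w_{u^*+1}\ge\frac12+\kappa$. Put $t^*=Q-u^*+2$. Then~\eqref{eq:regret} gives
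\[
\eps\ge\tfrac\kappa2\,(a_{t^*}+\beta_{t^*-3}).
\]
Since $Q/2\le t^*-2$ and $t^*<Q$, we may apply the recurrence for $\beta$ three times. This yields $b_{t^*}\le Q^3(\beta_{t^*-3}+e^{-Q/16})$. As $a_{t^*}+b_{t^*}\ge4^{-q}/(2R)$, we get
\[
a_{t^*}+\beta_{t^*-3}\ \ge\ \frac{4^{-q}}{2RQ^3}-e^{-Q/16}\ \ge\ \frac{4^{-q}}{4RQ^3}.
\]
The last step holds because $q,R\ge64$ imply $Q/16\ge3q+R\ge2q+2+3\log q+4r$. Hence $\eps\ge2^{-31}q^{-3}4^{-q}R^{-5}\ge2^{-3q-5r}$.
\end{proof}

\smallskip\noindent{\em MDPs for the lower bound of $\log n$.}
We use the following theorem of Braverman, Garg and Woodruff~\cite{BGW}; see also Theorem~1.2 of~\cite{BGLWWZ} and the discussion after Theorem~1.11 there. \emph{There are constants $\gamma,c>0$ such that the following holds for all sufficiently large $L$. A one-pass algorithm that reads $L$ independent fair bits and outputs their majority with probability at least $1-\gamma$ has at least $L^c$ memory states. This holds even if its update rule may depend on the position in the stream.}

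\begin{lemma}\label{lem:coin}
For $\eps\le\gamma/2$ and all sufficiently large odd $L$, there is a finite-horizon MDP with $3L+3$ states in which every $\eps$-optimal memory-based strategy has at least $L^c$ memory states.
\end{lemma}
\begin{proof}
For $1\le i\le L$, the coin state $p_i$ has successors $p_{i+1}$ and $p_i'$, and $p_i'$ has the single successor $p_{i+1}$. The play starts at $p_1$. The state $p_{L+1}$ is a max state. One of its arcs leads to a coin state $h$ with successors $\bot$ and $\top$. The other enters a deterministic path of $L$ states that leads to $\bot$. Let $T=2L+1+(L-1)/2$.

If $D$ primed states are visited, the pebble reaches $p_{L+1}$ at time $L+D$. Choosing $h$ always pays $\frac12$. Choosing the path pays $1$ if $D<L/2$ and $0$ otherwise. A wrong choice has regret $\frac12$, so an $\eps$-optimal strategy identifies the majority of the $L$ tosses with probability at least $1-2\eps$. Its memory at $p_{i+1}$ is a function of $i$, its memory at $p_i$ and toss $i$. So it is an algorithm of the kind above.
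\end{proof}

\smallskip\noindent{\em SSGs for the lower bound of $2\ell$.}
We first show that a Markov chain with $N$ states cannot estimate a long running time with relative error much below $N^{-1/2}$. We then build a game in which the regret is at least a multiple of such an error.

\begin{lemma}\label{lem:time}
Let $X_0,\dots,X_{\lambda-1}$ be the trajectory of a Markov chain on $N$ states, up to its absorption at time $\lambda$, and suppose $\E\lambda<\infty$. If $\hat t$ is any function of $X_{\lambda-1}$, then
\[
\E|\lambda-\hat t|\ge\frac{\E\lambda-N}{4\sqrt N}.
\]
\end{lemma}
\begin{proof}
Let $z_1=X_0$, and let $z_{i+1}$ be the state that follows the last visit to $z_i$, until $z_L=X_{\lambda-1}$ is reached. These states are distinct, so $L\le N$. Condition on $z_1,\dots,z_L$, which fixes $\hat t$.

For each $i$ in turn, the trajectory makes some number $K_i\ge0$ of first-return excursions from $z_i$ that avoid $z_1,\dots,z_{i-1}$. It then moves to $z_{i+1}$, or is absorbed if $i=L$. This decomposition is unique, and the probability of a trajectory is a constant times the product of the probabilities of its excursions. Hence the $K_i$ are independent, with $\Pr[K_i=g]=(1-q_i)q_i^g$ for some $q_i<1$. Given the $K_i$, each excursion from $z_i$ has a mean length $\mu_i$ that does not depend on them.

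Let $(K_i')$ be an independent copy of $(K_i)$. By Jensen's inequality and the triangle inequality,
\[
\E|\lambda-\hat t|\ \ge\ \E\Big|L+\sum_i\mu_iK_i-\hat t\Big|\ \ge\ \frac12\,\E\Big|\sum_i\mu_i(K_i-K_i')\Big| .
\]
The summands on the right are independent and symmetric. For independent uniform signs, Khintchine's inequality gives $\E|\sum_i\pm\alpha_i|\ge\|\alpha\|_2/\sqrt3\ge\|\alpha\|_1/\sqrt{3N}$. Moreover,
\[
\E|K_i-K_i'|=\frac{2q_i}{1-q_i^2}\ge\frac{q_i}{1-q_i}=\E K_i .
\]
So, under the conditioning, $\E|\lambda-\hat t|\ge\sum_i\mu_i\E K_i/(4\sqrt N)=(\E\lambda-L)/(4\sqrt N)$. Now average over $z_1,\dots,z_L$.
\end{proof}

Let $k=2^d\ge16$, $R=2^k$ and $T=16kR$. The game $F_k$ consists of $\top$ and the following states.
\begin{itemize}
\item The play starts at the top of a ladder of height $k$. Its exit is the root of a complete binary tree of $k-1$ coin states, with leaves $A_1,\dots,A_k$.
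\item A second ladder has height $\log T=k+d+4$, top $Y$ and exit $\bot$.
\item The coin states $A_0,B_0,C_0,D_0$ have successors $(Y,\bot)$, $(Y,\top)$, $(\bot,\bot)$ and $(\bot,\top)$, respectively.
\item For $0\le i<k$ there are eight states, with the following types and successors:
\[
\begin{array}{llll}
P_i^+:\ {\rm coin}(A_i,B_i), & P_i^-:\ {\rm coin}(C_i,D_i), & B_i':\ \max(B_i,D_i), & C_i':\ \min(A_i,C_i),\\[3pt]
A_{i+1}:\ \max(P_i^+,P_i^-), & D_{i+1}:\ \min(P_i^+,P_i^-), & B_{i+1}:\ {\rm coin}(B_i',B_i'), & C_{i+1}:\ {\rm coin}(C_i',C_i').
\end{array}
\]
\end{itemize}
There are $11k+d+8\le12k$ states in total. Put $y_u=v_u(Y)$. By~\eqref{eq:ladder},
\begin{equation}\label{eq:y}
0\le y_{u+1}-y_u\le\frac1T\quad(u\ge0),\qquad y_{u+1}-y_u\ge\frac1{8T}\quad(T/2\le u<T).
\end{equation}
Define $c_i=2^{-i-2}$ and, for $y\in[0,1]$,
\[
g_0(y)=(y-1)/4,\qquad g_{i+1}(y)=|g_i(y)|-c_{i+1}.
\]
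By induction, $|g_i|\le c_i$ and $g_i$ is $\frac14$-Lipschitz.

\begin{lemma}\label{lem:fold}
For $u\ge0$ and $0\le i<k$ we have $v_{u+2i+2}(P_i^\pm)=\frac12+\frac{y_u}4\pm g_i(y_u)$.
\end{lemma}
\begin{proof}
Write $z=\frac12+\frac{y_u}4$ and $g_i=g_i(y_u)$. We claim that, with $u+2i+1$ moves left, the values of $A_i,B_i,C_i,D_i$ are
\[
z+g_i+c_i,\qquad z+g_i-c_i,\qquad z-g_i+c_i,\qquad z-g_i-c_i .
\]
For $i=0$ these are $\frac{y_u+1}2,\ \frac{y_u}2,\ 1,\ \frac12$, as required. Assume the claim for $i$. With one more move left, $P_i^\pm$ has value $z\pm g_i$. With two more, $A_{i+1},B_{i+1},C_{i+1},D_{i+1}$ have values
\[
z+|g_i|,\qquad z+|g_i|-c_i,\qquad z-|g_i|+c_i,\qquad z-|g_i| .
\]
Since $|g_i|=g_{i+1}+c_{i+1}$ and $c_i=2c_{i+1}$, this is the claim for $i+1$.
\end{proof}

\begin{lemma}\label{lem:game}
Let $\eps\le2^{-8}$, and let $k$ be the power of two with $2\ell\le k<4\ell$. Then $F_k$ has at most $48\ell$ states, and every $\eps$-optimal memory-based strategy of Player~1 in $F_k^T$ has at least $2^{-36}\eps^{-2}\ell^{-5}$ memory states.
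\end{lemma}
\begin{proof}
Fix such a strategy, with $m$ memory states. The memory at the root of the tree determines the choice at every leaf. Let $\eta_i=+1$ if the strategy would move from the leaf $A_{i+1}$ to $P_i^+$, and $\eta_i=-1$ otherwise. From these signs define
\[
\hat g_k=0,\qquad \hat g_i=\eta_i(\hat g_{i+1}+c_{i+1}),\qquad \rho_i(y)=|g_i(y)|-\eta_ig_i(y).
\]
Let $\hat t\in\{0,\dots,T/2\}$ be the least minimizer of $|g_0(y_{T-\hat t})-\hat g_0|$. Thus $\hat t$ is a function of the memory at the root.

For every $y\in[0,1]$,
\[
|g_i(y)-\hat g_i|\le\big|g_i(y)-\eta_i|g_i(y)|\big|+|g_{i+1}(y)-\hat g_{i+1}|=\rho_i(y)+|g_{i+1}(y)-\hat g_{i+1}| .
\]
Summing over $i$ gives $|g_0(y)-\hat g_0|\le\sum_{i<k}\rho_i(y)+c_k$. Suppose that the root is reached at time $\lambda=t\le T/2$, and put $y=y_{T-t}$. By~\eqref{eq:y} and the choice of $\hat t$,
\[
\frac{|t-\hat t|}{32T}\ \le\ |g_0(y)-g_0(y_{T-\hat t})|\ \le\ 2|g_0(y)-\hat g_0|\ \le\ 2\sum_{i<k}\rho_i(y)+\frac1{2R}.
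\]

The pebble next moves to a uniformly random leaf $A_{i+1}$. By Lemma~\ref{lem:fold}, the regret there is $\rho_i(y_u)$, where $u=T-t-d-2i-3\ge T-t-4k\ge0$. The function $\rho_i$ is $\frac12$-Lipschitz, so~\eqref{eq:y} gives $\rho_i(y_u)\ge\rho_i(y)-\frac1{8R}$. Given the play up to the root, the expected regret at the leaf is therefore at least
\[
\frac{|t-\hat t|}{64kT}-\frac1R .
\]

It remains to account for $\lambda>T/2$. On this event $|\lambda-\hat t|\le\lambda$, and by~\eqref{eq:ladder} the event has probability at most $R^{-2}$. Its contribution to $\E|\lambda-\hat t|$ is thus at most $(T/2+2R)R^{-2}\le T/R^2$. Consequently
\[
\eps\ge\frac{\E|\lambda-\hat t|}{64kT}-\frac2R .
\]
Since $R\ge\eps^{-2}$, we have $2/R\le\eps$, and so $\E|\lambda-\hat t|\le2^{11}k^2R\eps$.

In the first ladder, the pairs of state and memory form a Markov chain on $N=km$ states, and $\hat t$ is a function of the last pair. If $N\le R/2$, then $\E\lambda-N\ge R$, and Lemma~\ref{lem:time} gives $N\ge2^{-26}k^{-4}\eps^{-2}$. If $N>R/2$, the same bound holds because $R\ge\eps^{-2}$. Finally $m=N/k$ and $k<4\ell$.
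\end{proof}

We can now combine the bounds.

\begin{theorem}\label{thm:main}{\em (Tight bounds)}
There are constants $n_0$ and $\eps_0>0$ such that the following hold for all $n\ge n_0$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] $\log\mem(n,\eps)=\Theta\big(\min\{\log n+\log\eps^{-1},\ n+\log\log\eps^{-1}\}\big)$.
\item[(b)] If $\eps\le2^{-10n}$, then $2^{n-10}\log\eps^{-1}\le\mem(n,\eps)\le2^{n+3}\log\eps^{-1}$.
\item[(c)] If $\eps\ge2^{-n/48}$, then $\mem(n,\eps)\ge2^{-36}\eps^{-2}/\log^5\eps^{-1}$ and $\log\mem(n,\eps)=2\log\eps^{-1}\pm O(\log n)$.
\end{enumerate}
The lower bounds in (a) and (b) hold for MDPs.
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:cntupper} and~\ref{thm:upper}. Take $\eps_0=\min\{2^{-448},\gamma/2\}$ and $n_0$ sufficiently large.

Apply Lemma~\ref{lem:pump} with $q=\lfloor\ell/7\rfloor$ and $r=\min\{n-4,\lfloor\ell/10\rfloor\}$. Since $3q+5r<\ell$, some MDP with at most $n$ states needs more than $2^rq/8\ge2^{r-6}\ell$ memory states. If $\ell\ge10n$, then $r=n-4$, which proves~(b).

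In general this MDP needs at least $\min\{\ell/10,\ n+\log\ell-10\}$ bits. By Lemma~\ref{lem:coin}, another MDP with at most $n$ states needs $\Omega(\log n)$ bits. The larger of these two bounds is at least their average, which proves~(a).

Part~(c) follows from Lemma~\ref{lem:game}, since $48\ell\le n$ and hence $\log\ell\le\log n$.
\end{proof}

\section{Conclusion}

For fixed small $\eps$, the linear number of bits needed by counter-based strategies comes from their inability to observe the play. A deterministic strategy that reads the states needs only $\Theta(\log n)$ bits. For $\eps\le2^{-10n}$ this advantage shrinks to a constant number of bits in the worst case.

Three questions remain open. We have not determined the leading constant of $\log\mem(n,\eps)$ for $2^{-10n}<\eps<2^{-n/48}$. We have not determined the degree of the polynomial dependence on $n$ for fixed $\eps$. Finally, the game $F_k$ uses min states, and we do not know whether MDPs admit a bound $n^{O(1)}\eps^{-\alpha}$ with $\alpha<2$.

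\end{document}
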